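\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\law}{\mathcal{L}}
\DeclareMathOperator{\vol}{vol}

\title{Equilibrium and Synchronization in a Simple Model of Phonetic Category Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vowels of a language partition a space of acoustic values, and a listener's version of this partition shifts as old memories fade and new ones form. Goodman and Tupper proposed a $k$-means exemplar model of this process. They proved that its category means never settle and that no category disappears, and they conjectured that the means converge in distribution. We prove the conjecture for every dimension, number of categories and decay rate. The convergence holds in total variation and is exponentially fast. The distribution of sounds need only have compact connected support and a nonzero absolutely continuous part. In two or more dimensions the limit does not depend on the initial state, and each category receives a fraction $1/k$ of the sounds in the long run. Listeners who hear the same sounds eventually classify all of them alike, up to the names of the categories. Boundedness cannot be dropped: for a power-law distribution on the half-line, the share of every category but one tends to zero.
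\end{abstract}

\noindent\textbf{Key words.} exemplar models, linguistics, $k$-means clustering, random dynamical systems, ergodicity, coupling

\smallskip
\noindent\textbf{AMS subject classifications.} 91F20, 60J05, 37H99

\section{Introduction}

A listener who tells `pen' from `pin' has assigned a point of a continuous acoustic space to one of a few vowel categories. Exemplar models explain this ability through memory \cite{pierrehumbert}. The listener keeps labelled records of past sounds, called exemplars, and labels a new sound by comparing it with them. The new sound then becomes an exemplar itself.

In many such models the influence of an exemplar fades exponentially with its age. The categories then rest on a limited amount of recent experience, and their boundaries move at random. It is natural to ask whether this motion reaches a statistical equilibrium, and whether the listener's earliest categories leave a permanent trace.

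Rigorous work on exemplar models has mostly concerned the survival of categories. Tupper \cite{tupper} analyzed sound merger in a deterministic limit. Goodman and Tupper \cite{gtmemory} showed that only one category survives when sounds are classified by category weight alone. MacQueen's $k$-means procedure \cite{macqueen} can be read as an exemplar model without forgetting, in which each sound goes to the category with the nearest mean.

We start from \cite{gt}, where Goodman and Tupper add exponential forgetting to MacQueen's procedure. They assume that sounds have a positive density on a compact convex set. Their main theorem says that no category mean converges in probability, that no Voronoi cell has volume tending to zero in probability, and that every category receives infinitely many sounds. They conjecture that each mean converges in distribution. As far as we know, the conjecture has remained open. The same recursion is the moving-average codebook update of \cite{vqvae}, with batches of size one and a fixed encoder.

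The closest result is due to Bouton and Pag\`es \cite{bp}. They study the algorithm in which the nearest mean moves a \emph{constant} fraction of the way to each sound, and prove Doeblin recurrence under a convexity assumption on the support. They also point out the contrast between one dimension, where the order of the means is preserved, and higher dimensions. More recently, Attali \cite{attali} has studied existence and small-step limits of invariant measures for discontinuous constant-step dynamics. In the exemplar model the fraction depends on the category weights, which record the whole history of classifications. We will see that Doeblin's condition then fails.

In this paper we prove the conjecture, with an exponential rate in total variation, and sharpen all three conclusions of the theorem in \cite{gt}. We need neither a convex support nor a density for the whole distribution of sounds. We also show that the initial state is forgotten along almost every sequence of sounds: after one random time, all listeners classify every sound in the same way, up to the names of their categories.

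Section~\ref{sec:model} defines the model. Section~\ref{sec:general} states and proves the main theorem. Section~\ref{sec:extinct} treats a one-dimensional example with unbounded sounds, in which the conjectured convergence fails.

\section{The Exemplar Model with Decaying Weights}
\label{sec:model}

A listener sorts sounds $z_0,z_1,\ldots\in\R^N$ into $k\ge2$ categories. The sounds are independent with law $P$. Until Section~\ref{sec:extinct} we assume the following.
\begin{itemize}
\item[(A)] The support $K$ of $P$ is compact and connected, and the absolutely continuous part $f(z)\,dz$ of $P$ is not zero.
\end{itemize}
Thus $P$ may have atoms, and $f$ may be unbounded or vanish on much of $K$. The phonetic space $E$ is the convex hull of $K$, and $D$ is its diameter. The setting of \cite{gt} is the case where $P=f(z)\,dz$ with $f>0$ on $E$, so that $K=E$.

At time $n$, category $j$ has a mean $x_j^n\in E$ and a weight $w_j^n\ge0$. Its Voronoi cell $S_j^n$ consists of the points of $E$ whose nearest mean is $x_j^n$, with ties going to the lowest index. The \emph{label} $I_n$ is the index for which $z_n\in S^n_{I_n}$. Given a decay rate $\lambda>0$, put $\theta=e^{-\lambda}$. The update is
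\begin{equation}\label{eq:update}
w_j^{n+1}=\theta w_j^n+\one\{I_n=j\},\qquad
x_j^{n+1}=\begin{cases}x_j^n+(z_n-x_j^n)/w_j^{n+1},& j=I_n,\\ x_j^n,& j\ne I_n.\end{cases}
\end{equation}
For every $y\in\R^N$ it follows that
\begin{equation}\label{eq:linear}
w_j^{n+1}(x_j^{n+1}-y)=\theta\, w_j^n(x_j^n-y)+\one\{I_n=j\}(z_n-y).
\end{equation}

Fix a number $\gamma\ge(1-\theta)^{-1}$ that bounds the initial weights. Since $\theta\gamma+1\le\gamma$, the state $X^n=(x^n,w^n)$ is a Markov chain on the compact set
\[
\Omega=E^k\times[0,\gamma]^k .
\]
We write $\Pi$ for its transition kernel. The chosen mean always moves a fraction between $1/\gamma$ and $1$ of the way to the sound. We call a trajectory of the chain a \emph{run}, and an element of $E^k$ a \emph{configuration}.

If the means are distinct, the one that moves stays in the closure of its cell, which is convex and contains no other mean. So for $N=1$ distinct means keep their order. In that case we fix an order, and let $\Omega_0$ be the set of states whose means are distinct and in that order. For $N\ge2$ we let $\Omega_0=\Omega$.

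We write $\law(Y)$ for the law of $Y$ and $B(y,r)$ for an open ball. The total variation and Wasserstein distances are
\[
\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|,\qquad d_1(\mu,\nu)=\sup_{\mathrm{Lip}(\phi)\le1}|\mu(\phi)-\nu(\phi)|.
\]
The letters $C,c$ denote positive constants that depend only on $P,k,\lambda,\gamma$ and may change from line to line.

\section{General Results on Convergence and Survival}
\label{sec:general}

This section is devoted to the following theorem.

\begin{thm}\label{thm:main}
Assume \textup{(A)}, and let $k\ge2$ and $\lambda>0$. The chain has exactly one stationary distribution $\pi$ on $\Omega_0$. The law $\pi_x$ of the means under $\pi$ has a density. If $N\ge2$, then $\pi$ is invariant under permutations of the categories. For every initial state in $\Omega_0$ and each $j$, the following hold.
\begin{enumerate}
\item For all $n$,
\[
\|\law(x^n)-\pi_x\|+d_1(\law(X^n),\pi)\le Ce^{-cn}.
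\]
\item Almost surely, every point of $K$ is a limit point of the sequence $x_j^n$. This sequence does not converge in probability.
\item For all $n$ and $\delta>0$, we have $\prob(\vol S_j^n\le\delta)\le C(\delta^c+e^{-cn})$.
\item Almost surely, the fraction of the first $n$ sounds assigned to category $j$ tends to $(1-\theta)\pi(w_j)>0$. This limit is $1/k$ if $N\ge2$. Almost surely, for all large $n$, category $j$ receives a sound at some time in $[n-C\log n,n)$.
\end{enumerate}
Moreover, there is a random time $T$, determined by the sounds alone, with $\prob(T>n)\le Ce^{-cn}$ and the following property.
\begin{enumerate}
\item[5.] For any two runs $X,\tilde X$ in $\Omega$ that hear these sounds, there is a permutation $\sigma$ with $\tilde I_n=\sigma(I_n)$ for all $n\ge T$. Almost surely, $|x_j^n-\tilde x^n_{\sigma(j)}|\le n^Ce^{-\lambda n}$ for all $j$ and all large $n$.
\end{enumerate}
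\end{thm}

\begin{proof}
The statements about $\pi$ and Result 1 are Theorem~\ref{thm:conv}. The time $T$ is constructed in Theorem~\ref{thm:couple}. The rest is Corollary~\ref{cor:final}. All three are proved below.
\end{proof}

Result 1 proves the conjecture of \cite{gt}. Results 2, 3 and 4 contain the three parts of \cite[Theorem 1]{gt}, in that order. The constants come partly from compactness and are not explicit.

Total variation cannot be used for the weights. By \eqref{eq:update}, the vector $w^n-\theta^nw^0$ lies in a finite set that does not depend on the initial state. So for a generic pair of initial weight vectors, the two laws of $X^n$ are mutually singular at every time. This is why Doeblin's condition fails.

The proof has two main ingredients. The first is a single string of sounds that brings \emph{every} configuration close to one reference configuration, up to a permutation. The second is a bound on the probability that a sound falls near a category boundary. Together they show that runs which have come close have a positive chance of never disagreeing again. Couplings in which runs approach each other without meeting are standard \cite{hairer}, as is regeneration for processes with long memory \cite{cff}, and we borrow both ideas.

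We measure how securely the sound $z_n$ is classified by
\[
\kappa_n=\Big(\min_j w_j^n\Big)\cdot\min_{i\ne j}\big|\,|z_n-x_i^n|-|z_n-x_j^n|\,\big| .
\]
Note that
\begin{equation}\label{eq:kappa}
\kappa_n\le D\min_j w_j^n,\qquad \kappa_n\le\gamma\min_{i\ne j}|x_i^n-x_j^n| .
\end{equation}
The first lemma says that runs approach each other for as long as their labels agree.

\begin{lemma}\label{lem:forget}
Suppose two runs $X,\tilde X$ hear the same sounds and assign the same labels at times $0,\ldots,n-1$. Then for each $j$,
\[
|w_j^n-\tilde w_j^n|\le\gamma\theta^n,\qquad w_j^n\,|x_j^n-\tilde x_j^n|\le2\gamma D\theta^n .
\]
If also $\kappa_n>4\gamma D\theta^n$ for the first run, then $\tilde x^n_{I_n}$ is strictly nearer to $z_n$ than every other mean of the second run.
\end{lemma}

\begin{proof}
By \eqref{eq:update} and \eqref{eq:linear}, each step multiplies both $w_j-\tilde w_j$ and $w_j(x_j-y)-\tilde w_j(\tilde x_j-y)$ by $\theta$. Taking $y=\tilde x_j^n$ gives the two bounds. Under the last hypothesis, every $|x_j^n-\tilde x_j^n|$ is less than half of the second factor in $\kappa_n$. The distances from $z_n$ to the means are therefore in the same strict order in both runs.
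\end{proof}

We now construct the string of sounds, first for an idealized dynamics. A \emph{request} is a point $p\in K$. It is \emph{answered} by a nearest mean, which moves all the way to $p$. This is the greedy rule for the $k$-server problem of \cite{mms}. A finite list of requests \emph{takes} a set of configurations into another set if it does so however ties are resolved. The devices of dragging a mean by repeated sounds, and of working at geometrically spaced distances, appear in \cite[Lemma 3 and Theorem 2]{gt}. There the sounds are chosen according to the configuration. Here one list must serve for all configurations, like a reset word of an automaton \cite{volkov}.

\begin{lemma}\label{lem:gather}
For every $z^*\in K$ and $R>0$, some list of requests takes $E^k$ into $B(z^*,R)^k$.
\end{lemma}

\begin{proof}
Let $r=\min\{R/2,R^2/(8D)\}$, let $r_i=4^{1-i}r$ for $1\le i\le k$, and let $\eps=r_k/4$. Choose a finite set $\mathcal N\subseteq K$ containing $z^*$ such that the balls $B(u,\eps)$, $u\in\mathcal N$, cover $K$. Join two points of $\mathcal N$ by an edge if their distance is less than $2\eps$. This graph is connected because $K$ is.

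\textbf{Step 1: emptying one ball.}
Let $u\in\mathcal N$ satisfy $|u-z^*|\ge r$. Follow a shortest path in the graph from $u$ to $z^*$, and let $p_i$ be its first vertex with $|p_i-u|\ge r_i$. Then $|p_i-u|<r_i+2\eps$, and $p_i$ has smaller graph distance to $z^*$ than $u$ has. Call the list $p_1,\ldots,p_k$ \emph{stage $u$}.

A mean that begins stage $u$ at a point $y\in B(u,\eps)$ answers at least one of its requests. Otherwise the other $k-1$ means answer all $k$ requests, so one of them moves from some $p_h$ to some $p_i$ with $h<i$. This is impossible, since
\[
|y-p_i|<r_i+3\eps<3r_i-2\eps<|p_h-p_i| .
\]

\textbf{Step 2: collecting the means that lie in $K$.}
A \emph{sweep} performs the stages of all $u\in\mathcal N$ with $|u-z^*|\ge r$, in order of nonincreasing graph distance to $z^*$. We claim that after a sweep, every mean lying in $K$ lies in $B(z^*,2r)$.

Suppose a mean answered some request of the sweep, and let $u$ be the last one it answered. If $|u-z^*|\ge r$, then stage $u$ came later, and the mean answered again by Step 1. So $|u-z^*|<r$. Now suppose a mean lies in $K$ and answered no request. It stayed in some ball $B(u,\eps)$ with $u\in\mathcal N$, and Step 1 again forces $|u-z^*|<r$. This proves the claim.

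\textbf{Step 3: collecting the other means.}
A \emph{round} consists of a sweep followed by the request $u$, for each $u\in\mathcal N$ in turn. Our list consists of $k$ rounds and a final sweep. Suppose some mean ends at a point $y$ with $|y-z^*|\ge R$. Then $y\notin K$ by Step 2, so this mean never answered and was at $y$ throughout.

As $y$ is in the convex hull of $K$, some $p\in K$ has $\langle p-y,y-z^*\rangle\ge0$. Then $|p-z^*|^2\ge|p-y|^2+R^2$, and so
\[
|p-z^*|-|p-y|\ge R^2/(2D)\ge4r .
\]
Choose $u\in\mathcal N$ with $|u-p|<\eps$. Then $|u-y|<|u-z^*|-2r$, so $y$ is nearer to $u$ than any point of $B(z^*,2r)$ is. By Step 2, whenever the request $u$ follows a sweep it is answered by a mean outside $K$. That mean lies in $K$ from then on. After $k$ rounds all $k$ means therefore lie in $K$, which contradicts $y\notin K$.
\end{proof}

Once the means are gathered, they can be drawn out one at a time to known positions. Let $Q\le P$ be the measure with density $\min(f,1)$, and let $K_0\subseteq K$ be its support. By (A), the set $K_0$ has positive Lebesgue measure.

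\begin{lemma}\label{lem:place}
There is a configuration $a=(a_1,\ldots,a_k)$ of distinct points of $K_0$ with the following properties.
\begin{enumerate}
\item Some list of requests takes $E^k$ into the set of permutations of $a$.
\item If $N\ge2$, every permutation of $a$ has a neighbourhood in $E^k$ that some list takes to $a$. These $k!$ lists can be chosen to have equal length.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a unit vector $e$ and let $b_i=5^{-i}e$. For the moment allow requests anywhere in $\R^N$. If $N\ge2$, the complement of a finite set is path connected. Any permutation of $b$ can thus be carried to $b$ by moving one point at a time along a path that avoids the others: move all the points to unused positions, and then to their destinations. Cutting the paths into short steps gives a list of requests, each strictly nearer to the moving point than to the others. Let $Y$ be the finite set consisting of the $b_i$ and all requests in these $k!$ lists. If $N=1$, let $Y=\{b_1,\ldots,b_k\}$.

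Let $z^*\in K_0$ be a Lebesgue density point of $K_0$. For $y\in Y$, let $\phi_t(y)$ be a point of $K_0$ nearest to $z^*+ty$. Then $\phi_t(y)=z^*+ty+o(t)$ as $t\downarrow0$. Fix $t$ so small that $\phi_t$ preserves all strict inequalities between distances in $Y$, and that the points $a_i=\phi_t(b_i)$ satisfy
\[
0<|a_{i+1}-z^*|\le|a_i-z^*|/4\qquad(1\le i<k).
\]

For the first property, use Lemma~\ref{lem:gather} with $R=|a_k-z^*|$, and then request $a_1,\ldots,a_k$. When $a_i$ is requested, a mean still in $B(z^*,R)$ is within $2|a_i-z^*|$ of it. The points $a_h$ with $h<i$ are at least $3|a_i-z^*|$ away. So the $k$ requests are answered by $k$ different means.

For the second property, apply $\phi_t$ to the lists above. Each new list takes a permutation of $a$ to $a$ without ties. From a nearby configuration the same means answer, and the result is near $a$. Appending $a_1,\ldots,a_k$ makes the result exactly $a$. Repeating the last request equalizes the lengths.
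\end{proof}

The next lemma passes from requests to actual sounds, uniformly in the weights.

\begin{lemma}\label{lem:sounds}
Suppose a list $p_1,\ldots,p_l$ takes a compact set $F\subseteq E^k$ into a relatively open set $V\subseteq E^k$. For every sufficiently large $m$ there is a Borel set $G\subseteq K^{lm}$ with $P^{\otimes lm}(G)>0$ such that
\[
X^0\in F\times[0,\gamma]^k\ \text{ and }\ (z_0,\ldots,z_{lm-1})\in G\quad\Longrightarrow\quad x^{lm}\in V .
\]
\end{lemma}

\begin{proof}
In this proof we let runs resolve ties arbitrarily. Let $\zeta_m$ be the string of sounds in which each $p_i$ is repeated $m$ times. While $p_i$ is repeated, at most one mean moves. Indeed, if the mean that receives the first copy is already at $p_i$, then nothing moves. Otherwise it becomes the unique nearest mean. In both cases it ends within $D(1-1/\gamma)^m$ of $p_i$.

Suppose that for infinitely many $m$, some run from $F$ hearing $\zeta_m$ ends outside $V$. Pass to a subsequence along which the index receiving the first copy of each $p_i$ is constant, and the configurations before and after each group of repetitions converge. Being a nearest mean is a closed condition. The limit is therefore a way of answering $p_1,\ldots,p_l$ that starts in $F$ and ends outside $V$, a contradiction.

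Now fix a large $m$. Suppose there are strings tending to $\zeta_m$, each with a run from $F$ that ends outside $V$. Pass to a subsequence along which the labels are constant and the initial states converge. For a given label, \eqref{eq:update} is continuous in the state and the sound. The limit is thus a run from $F$ that hears $\zeta_m$ and ends outside $V$, again a contradiction. So we may take $G$ to be a small neighbourhood of $\zeta_m$. It has positive probability because each $p_i$ is in the support of $P$.
\end{proof}

Fix $a$ as in Lemma~\ref{lem:place}. For a small $\rho>0$ put
\[
B_j=B(a_j,\rho)\cap E,\qquad U=B_1\times\cdots\times B_k,
\]
and let $U^*$ be the union of the $k!$ permuted copies of $U$. We require $5\rho\le\min_{i\ne j}|a_i-a_j|$. If $N\ge2$, we also require the closure of each copy to lie in the corresponding neighbourhood from Lemma~\ref{lem:place}.

\begin{thm}\label{thm:reset}
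There are an integer $L\ge1$ and a Borel set $G\subseteq K^L$ with $P^{\otimes L}(G)>0$ such that $(z_0,\ldots,z_{L-1})\in G$ implies $x^L\in U^*$ for every initial state in $\Omega$. If $N\ge2$, there are also $L'$ and $H>0$ such that $\prob(x^{L'}\in U)\ge H$ for every initial state.
\end{thm}

\begin{proof}
The first statement follows from Lemma~\ref{lem:sounds} and the first part of Lemma~\ref{lem:place}. For the second, apply Lemma~\ref{lem:sounds} with $V=U$ to the closure of each permuted copy of $U$, using a common $m$. Then use the Markov property at time $L$.
\end{proof}

We turn to the second ingredient. Since $P$ may give positive mass to a hyperplane, we cannot keep $z_n$ away from the category boundaries by using the randomness of $z_n$ alone. We use the randomness of the means instead.

If the configuration is in $U^*$, a sound in $B_j$ is strictly nearest to the mean in $B_j$, and that mean stays in $B_j$ by convexity. A \emph{cycle} is a string of $k$ sounds lying in $B_1,\ldots,B_k$, in this order. To two consecutive cycles $y_1,\ldots,y_k,y_1',\ldots,y_k'$ we associate
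\[
v=(v_1,\ldots,v_k)\in\R^{Nk},\qquad v_j=\theta^ky_j+y_j' .
\]
Let $\mu$ be the law of $v$ restricted to the event that $2k$ given consecutive sounds form two cycles. Replacing $P$ by $Q$ can only decrease $\mu$. Doing so gives a measure whose density is a product of $k$ convolutions, each of two bounded functions of compact support. This density is continuous, and it is not zero because $Q(B_j)>0$ for all $j$. Hence $\mu\ge\beta\nu$ for some $\beta>0$, where $\nu$ is the uniform distribution on some ball $O\subseteq\R^{Nk}$.

Using an independent auxiliary random variable, declare a pair of cycles \emph{smooth} with probability $\beta\,(d\nu/d\mu)(v)$. Then $2k$ given consecutive sounds form a smooth pair with probability $\beta$, and conditionally on this event $v$ is uniform on $O$. This is the familiar splitting of a spread-out distribution \cite{asmussen,nummelin}.

\begin{lemma}\label{lem:smooth}
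There is a constant $\Lambda\ge1$ with the following property. Fix an initial state with $x^0\in U^*$ and an integer $t\ge0$. Condition on the first $2k$ sounds forming a smooth pair, and fix any values in $K$ for $z_{2k},\ldots,z_{2k+t}$. Under this conditioning, for all $\delta>0$ and $h\in\R^{Nk}$,
\[
\prob(\kappa_{2k+t}\le\delta)\le\Lambda^{t+1}\delta,\qquad
\|\law(x^{2k+t}+h)-\law(x^{2k+t})\|\le\Lambda^{t+1}|h| .
\]
\end{lemma}

\begin{proof}
Fix a string $\ell\in\{1,\ldots,k\}^t$, and force the labels at times $2k,\ldots,2k+t-1$ to be $\ell$. The weights then do not depend on $v$. If category $i$ starts in $B_j$, then \eqref{eq:linear} gives
\[
w_i^{2k+s}x_i^{2k+s}=\theta^{k-j+s}v_j+\text{a constant},\qquad 0\le s\le t .
\]
So all the means are affine functions of $v$. In particular $x^{2k+t}=A_\ell v+b_\ell$, where $A_\ell$ permutes the $k$ blocks of coordinates and multiplies each by a number at least $\alpha:=\theta^{k+t}/\gamma$.

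Let $O_\ell$ be the set of $v\in O$ for which the true labels are $\ell$. Then $x^{2k+t}$ has the density
\[
g(x)=\frac1{\vol O}\sum_\ell\frac{\one_{O_\ell}\big(A_\ell^{-1}(x-b_\ell)\big)}{|\det A_\ell|}\le Ck^t\alpha^{-Nk}.
\]
For fixed $z,x_j\in E$, the points $x_i\in E$ with $\big||z-x_i|-|z-x_j|\big|\le s$ lie in a spherical shell and have volume at most $Cs$. Every weight at time $2k+t$ is at least $\theta^{k+t}$. Therefore
\[
\prob(\kappa_{2k+t}\le\delta)\le Ck^t\alpha^{-Nk}\theta^{-k-t}\delta .
\]

The set $O_\ell$ is cut out of $O$ by at most $kt$ comparisons of squared distances. Each is a polynomial inequality in $v$, strict or not, of degree at most two. On any line, $\one_{O_\ell}$ therefore has at most $2kt+2$ discontinuities. Integrating over the lines parallel to a vector $u$ that meet $O$ gives
\[
\int|\one_{O_\ell}(v+u)-\one_{O_\ell}(v)|\,dv\le C(t+1)|u| .
\]
Take $u=A_\ell^{-1}h$ and sum over $\ell$ to obtain
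\[
\int|g(x+h)-g(x)|\,dx\le Ck^t(t+1)\alpha^{-1}|h| .
\]
Both bounds grow at most exponentially in $t$, as required.
\end{proof}

These bounds worsen exponentially with the age of the smooth pair. But the age of the most recent one has an exponential tail, and the two effects combine to give a power law.

\begin{lemma}\label{lem:holder}
For every initial state in $\Omega$ and all $n\ge0$, $\delta>0$ and $h\in\R^{Nk}$,
\begin{align}
\prob(\kappa_n\le\delta)&\le C(\delta^c+e^{-cn}),\label{eq:margin}\\
\|\law(x^n+h)-\law(x^n)\|&\le C(|h|^c+e^{-cn}).\label{eq:shift}
\end{align}
\end{lemma}

\begin{proof}
Let $M=L+2k$. For $0\le i<\lfloor n/M\rfloor$, let block $i$ consist of the times in $[n-(i+1)M,\,n-iM)$. Call a block \emph{good} if its first $L$ sounds form a string in $G$ and its last $2k$ sounds form a smooth pair. Blocks are good independently, each with probability $q=\beta P^{\otimes L}(G)>0$.

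Block $i$ is the most recent good block with probability $q(1-q)^i$. Condition on this event and on all sounds outside the smooth pair of that block. The vector $v$ of the pair is still uniform on $O$. The state just before the pair is fixed, and its configuration lies in $U^*$ by Theorem~\ref{thm:reset}. So Lemma~\ref{lem:smooth} applies with $t=iM$, and
\[
\prob(\kappa_n\le\delta)\le(1-q)^{\lfloor n/M\rfloor}+\sum_{i\ge0}q(1-q)^i\min\{1,\Lambda^{iM+1}\delta\}.
\]
Choose $c\in(0,1]$ with $(1-q)\Lambda^{cM}<1$, and use $\min\{1,s\}\le s^c$. This proves \eqref{eq:margin}. Since total variation is convex, the same computation with $|h|$ in place of $\delta$ proves \eqref{eq:shift}.
\end{proof}

We can now show that, with positive probability, all runs that start in $U$ agree forever. It will be important that a failure is detected quickly.

\begin{lemma}\label{lem:lock}
There is a random variable $\tau\in\{1,2,\ldots,\infty\}$ such that, for finite $n$, the event $\{\tau=n\}$ depends only on $z_0,\ldots,z_{n-1}$, and
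\[
\prob(\tau=n)\le Ce^{-cn},\qquad\prob(\tau=\infty)>0 .
\]
On $\{\tau=\infty\}$, all runs with $x^0\in U$ assign the same labels at all times, and the nearest mean is always unique.
\end{lemma}

\begin{proof}
Compute $\kappa_n$ from the reference run with $x^0=a$ and all initial weights equal to $1$. Let $m\ge2k$ be a multiple of $k$. For $n<m$, say that time $n$ \emph{passes} if $z_n\in B_{1+(n\bmod k)}$. For $n\ge m$, say that it passes if $\kappa_n>4\gamma D\theta^n$. Let $\tau-1$ be the first time that does not pass, with $\tau=\infty$ if all times pass.

Suppose $\tau=\infty$. The first $m$ sounds form cycles, so any run from $U$ labels them as the reference run does, without ties. Lemma~\ref{lem:forget} extends this to all later times by induction. For fixed $m$, the bound on $\prob(\tau=n)$ follows from \eqref{eq:margin}.

It remains to choose $m$. Let $\mathcal E_m$ be the event that the first $m$ sounds form cycles and the last two of these cycles are a smooth pair. This event has positive probability. Apply Lemma~\ref{lem:smooth} from time $m-2k$, and \eqref{eq:margin} from time $m$. For all $t\ge0$ we get
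\[
\prob(\kappa_{m+t}\le4\gamma D\theta^{m+t}\mid\mathcal E_m)\le\min\{4\gamma D\Lambda^{t+1}\theta^m,\ Ce^{-ct}\},
\]
with constants independent of $m$. By dominated convergence, the sum of the right side over $t$ tends to $0$ as $m\to\infty$. Fix $m$ so that this sum is less than $1$. Then $\prob(\tau=\infty\mid\mathcal E_m)>0$.
\end{proof}

Trying again after each failure gives agreement with probability one.

\begin{thm}\label{thm:couple}
\begin{enumerate}
\item There is a random time $T$, determined by the sounds, with $\prob(T>n)\le Ce^{-cn}$, such that any two runs in $\Omega$ hearing these sounds assign the same labels from time $T$ on, up to a fixed permutation.
\item Runs from any two states of $\Omega_0$ can be coupled so that they hear the same sounds and assign exactly the same labels from a random time $T'$ on, where $\prob(T'>n)\le Ce^{-cn}$.
\end{enumerate}
\end{thm}

\begin{proof}
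For the first statement, divide time into successive \emph{trials}. A trial begins by reading $L$ sounds. If they do not form a string in $G$, the trial ends. Otherwise it continues for $\tau$ more steps, where $\tau$ is computed from the sounds that follow. Let $p=P^{\otimes L}(G)$. Conditionally on the past, the length $\xi$ of a trial satisfies
\begin{equation}\label{eq:trial}
\expect[e^{\eta\xi};\,\xi<\infty]\le e^{\eta L}\big(1-p+p\,\expect[e^{\eta\tau};\,\tau<\infty]\big)=:\chi .
\end{equation}
By Lemma~\ref{lem:lock}, $\chi\to1-p\,\prob(\tau=\infty)$ as $\eta\downarrow0$. Fix $\eta>0$ with $\chi<1$.

If $0=t_0,t_1,\ldots$ are the starting times of the trials, then $\expect[e^{\eta t_i};\,t_i<\infty]\le\chi^i$. So almost surely some trial never ends. Let $T$ be its starting time plus $L$. Then $\expect e^{\eta T}\le e^{\eta L}/(1-\chi)$, which gives the tail bound.

At time $T$ every run is in $U^*$. Rename its categories so that it is in $U$. By Lemma~\ref{lem:lock}, the run from the renamed state never has a tie for the nearest mean, so the renaming commutes with the dynamics. All renamed runs assign the same labels, and the first statement follows.

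If $N=1$, the sets $B_j$ are disjoint intervals. Two runs in $\Omega_0$ are then in the same copy of $U$ at time $T$, so the second statement holds with $T'=T$.

If $N\ge2$, we change the beginning of each trial. The two runs hear independent sounds for $L'$ steps. If they are not both in $U$, the trial ends. Otherwise they hear common sounds for $\tau$ more steps. The choice between independent and common sounds depends only on the past, so each run by itself hears independent sounds of law $P$. By Theorem~\ref{thm:reset}, both runs reach $U$ with conditional probability at least $H^2$. For small $\eta$, \eqref{eq:trial} thus holds with $L'$ and $H^2$ in place of $L$ and $p$. We conclude as before.
\end{proof}

The coupling gives convergence in $d_1$. To pass to total variation we combine it with \eqref{eq:shift}, by the interpolation argument of Bogachev, Kosov and Zelenov \cite{bkz}.

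\begin{thm}\label{thm:conv}
There is exactly one stationary distribution $\pi$ on $\Omega_0$. Its marginal $\pi_x$ has a density, and Result 1 of Theorem~\ref{thm:main} holds. If $N\ge2$, then $\pi$ is invariant under permutations of the categories.
\end{thm}

\begin{proof}
Couple two runs as in the second part of Theorem~\ref{thm:couple}. By that theorem and \eqref{eq:margin}, the event $\{T'\le n/2,\ \kappa_n>\theta^{n/4}\}$ has probability at least $1-Ce^{-cn}$. On this event, \eqref{eq:kappa} and Lemma~\ref{lem:forget}, applied from time $T'$, give $|X^n-\tilde X^n|\le C\theta^{n/4}$. As $\Omega$ is bounded, $\expect|X^n-\tilde X^n|\le Ce^{-cn}$. So for every $1$-Lipschitz $\phi$, the oscillation of $\Pi^n\phi$ on $\Omega_0$ is at most $Ce^{-cn}$. Hence
\begin{equation}\label{eq:contract}
d_1(\mu\Pi^n,\nu\Pi^n)\le Ce^{-cn}
\end{equation}
for all probability measures $\mu,\nu$ on $\Omega_0$. Taking $\nu=\mu\Pi^m$ shows that $\mu\Pi^n$ is a Cauchy sequence. It converges at rate $Ce^{-cn}$ to a probability measure $\pi$ on the compact set $\Omega$. By \eqref{eq:contract}, $\pi$ does not depend on $\mu$.

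Let $\mu_n=\law(x^n)$. Fix a smooth probability density $\varphi$ supported in the unit ball of $\R^{Nk}$, and let $\varphi_\eps=\eps^{-Nk}\varphi(\cdot/\eps)$. By \eqref{eq:shift},
\begin{equation}\label{eq:mollify}
\|\mu_n-\mu_n*\varphi_\eps\|\le C(\eps^c+e^{-cn}).
\end{equation}
The convolution of an indicator function with $\varphi_\eps(-\,\cdot)$ is $(C/\eps)$-Lipschitz. So for $m\ge n$,
\[
\|\mu_n-\mu_m\|\le C(\eps^c+e^{-cn})+C\eps^{-1}d_1(\mu_n,\mu_m)\le C(\eps^c+e^{-cn}+\eps^{-1}e^{-cn}).
\]
Taking $\eps=e^{-cn/2}$ shows that $\mu_n$ converges exponentially fast in total variation. Its limit must be $\pi_x$, and this proves Result 1. Since $\Omega_0$ is defined by a condition on the means alone, it also gives $\pi(\Omega_0)=1$. By \eqref{eq:mollify}, $\pi_x$ is a total variation limit of measures with densities, so it has a density.

For each $z$, the configurations having two means equidistant from $z$ form a Lebesgue null set. Ties therefore have probability zero under $\pi\otimes P$, and the update map is continuous almost everywhere for this measure. The law of $(X^n,z_n)$ converges weakly to $\pi\otimes P$, so the continuous mapping theorem gives $\pi\Pi=\pi$. Uniqueness follows from \eqref{eq:contract}.

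Finally, in the absence of ties the update commutes with permutations of the categories. Every permuted copy of $\pi$ is therefore stationary on $\Omega$. If $N\ge2$, then $\Omega_0=\Omega$, and each copy equals $\pi$.
\end{proof}

It remains to collect the consequences for individual categories.

\begin{cor}\label{cor:final}
Results 2--5 of Theorem~\ref{thm:main} hold.
\end{cor}

\begin{proof}
\emph{Result 2.} Let $y\in K$ and $R>0$. By Lemmas~\ref{lem:gather} and~\ref{lem:sounds}, there is a set of strings, of fixed length and positive probability, after which all means lie in $B(y,R)$. Almost surely such strings occur infinitely often. Letting $y$ range over a countable dense subset of $K$, and $R$ over the positive rationals, gives the first claim. Next take distinct $y,y'\in K$ and $R=|y-y'|/3$. By following a string for $y$ with one for $y'$, we see that $\prob(|x_j^{n+l}-x_j^n|\ge R)$ is bounded away from zero for some fixed $l$ and all large $n$. This rules out convergence in probability.

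\emph{Result 3.} Let $r=\kappa_n/(2\gamma)$, and suppose $r>0$. By \eqref{eq:kappa}, the cell $S_j^n$ contains $E\cap B(x_j^n,r)$. By convexity this set contains $x_j^n+\frac r{2D}(E-x_j^n)$. So $\vol S_j^n\ge c\,(\kappa_n)^N$, and \eqref{eq:margin} applies.

\emph{Result 4.} View $w_j$ as a function of the state. By Result 1, the function
\[
\psi=\sum_{m\ge0}\big(\Pi^mw_j-\pi(w_j)\big)
\]
is bounded on $\Omega_0$, and $\psi-\Pi\psi=w_j-\pi(w_j)$. So $\sum_{m<n}(w_j^m-\pi(w_j))$ differs by a bounded amount from a martingale with bounded increments. It is therefore $o(n)$ almost surely. Summing \eqref{eq:update} gives
\[
\sum_{m<n}\one\{I_m=j\}=(1-\theta)\sum_{m<n}w_j^m+w_j^n-w_j^0,
\]
so the fraction tends to $(1-\theta)\pi(w_j)$. By \eqref{eq:kappa} and \eqref{eq:margin}, $\pi(w_j)=\lim_n\expect w_j^n>0$. The $k$ limits sum to $1$, and for $N\ge2$ they are equal by symmetry.

A string in $G$ followed by a cycle gives a sound to every category, in every run. Cut the times in $[n-C\log n,n)$ into disjoint blocks of length $L+k$. For $C$ large, the probability that none of them has this form is $O(n^{-2})$. The Borel--Cantelli lemma gives the last claim, for all runs at once.

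\emph{Result 5.} The labels agree by Theorem~\ref{thm:couple}. The previous paragraph shows that almost surely $w_j^n\ge\theta^{C\log n}$ for all large $n$. Lemma~\ref{lem:forget}, applied to the renamed runs from time $T$, gives
\[
|x_j^n-\tilde x_{\sigma(j)}^n|\le2\gamma D\,\theta^{\,n-T-C\log n}.
\]
For large $n$ this is at most $n^{C\lambda+1}e^{-\lambda n}$.
\end{proof}

\section{A Simple Model in Which Categories Fall Out of Use}
\label{sec:extinct}

Neither connectedness nor boundedness can be deleted from (A). For connectedness, let $P$ be uniform on two unit balls whose centres are $10$ apart, and let $k=3$. Start with one mean in each ball. If the third mean starts in one of the balls, it stays in that ball forever. If it starts midway between the centres, it never receives a sound.

The role of boundedness is less obvious. We take $E=[0,\infty)$ and assume that the tail $\Psi(t)=P([t,\infty))$ satisfies
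\begin{equation}\label{eq:tail}
\Psi(2t)\ge c_0\Psi(t)>0\qquad\text{for all }t>0,
\end{equation}
for some $c_0>0$. An example is the density $f(z)=\alpha(1+z)^{-\alpha-1}$ for any $\alpha>0$. It meets every hypothesis of \cite[Theorem 1]{gt} except boundedness of $E$. A single large sound can carry a mean far out, while each later sound can at most halve that mean. The next theorem shows that the outward motion prevails, however small $\lambda$ is and however large $\alpha$ is.

\begin{thm}\label{thm:tail}
Assume \eqref{eq:tail}. Let $k\ge2$, $\lambda>0$ and $0\le x_1^0<\cdots<x_k^0$. Almost surely, the fraction of the first $n$ sounds assigned to category $1$ tends to $1$. For $j\ge2$, the mean $x_j^n$ does not converge in distribution.
\end{thm}

\begin{proof}
As before, the means keep their order and the weights are at most $\gamma$. Put $x_{k+1}^m=\infty$, and let
\[
R_n(j,t)=\frac1n\,\#\{m<n:\ x_j^m<t\}.
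\]
We show by downward induction on $j\ge2$ that almost surely $R_n(j,t)\to0$ for every positive integer $t$. This is trivial for $j=k+1$. Let $2\le j\le k$, and fix positive integers $t$ and $u>\gamma t$. We count the crossings of the level $t$ by $x_j^m$.

Suppose that $x_j^m<t$, that $x_{j+1}^m\ge2u$, and that $\gamma t\le z_m<u$. Then $I_m=j$ and $x_j^{m+1}\ge z_m/\gamma\ge t$. Given the past, an upward crossing therefore has probability at least
\[
\big(\Psi(\gamma t)-\Psi(u)\big)\big(\one\{x_j^m<t\}-\one\{x_{j+1}^m<2u\}\big).
\]
Suppose instead that $x_j^m\ge t>x_j^{m+1}$. Then $I_m=j$ and $t>z_m\ge(x_{j-1}^m+x_j^m)/2\ge x_j^m/2$. Given the past, a downward crossing therefore has probability at most
\[
\Psi(t/2)\,\one\{t\le x_j^m<2t\}.
\]

The numbers of upward and downward crossings differ by at most one. The strong law for martingales with bounded increments and the induction hypothesis give, almost surely,
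\[
\big(\Psi(\gamma t)-\Psi(u)\big)R_n(j,t)\le\Psi(t/2)\big(R_n(j,2t)-R_n(j,t)\big)+o(1).
\]
By \eqref{eq:tail}, $c_1:=\inf_{t>0}\Psi(\gamma t)/\Psi(t/2)$ is positive. Write $\bar R(t)=\limsup_nR_n(j,t)$. Collect the terms in $R_n(j,t)$, let $n\to\infty$, and then let $u\to\infty$. This gives
\[
(1+c_1)\bar R(t)\le\bar R(2t).
\]
Since $\bar R\le1$, iteration forces $\bar R(t)=0$. The induction is complete.

If $I_m\ne1$, then $z_m\ge x_2^m/2$, so either $x_2^m<t$ or $z_m\ge t/2$. The upper limiting frequency of such times is thus at most $\Psi(t/2)$ for every $t$, and hence is zero. Finally, for $j\ge2$ bounded convergence gives $n^{-1}\sum_{m<n}\prob(x_j^m<t)\to0$ for every $t$. So the laws of $x_j^n$ are not tight.
\end{proof}

We have not determined whether the means converge in distribution for unbounded sounds with light tails, such as Gaussian mixtures, or for every singular $P$ with compact connected support.

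\end{document}
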